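# The Convergence Rate of Sequential SDP Verification with Equally Spaced Secant Cuts

Claude

*Autonomous unpublished manuscript*

**Abstract**—The semidefinite programming (SDP) relaxation of a ReLU network can be tightened by rounds of disjunctive secant cuts. The sequential framework of Ma and Sojoudi derives these cuts from $Q$ equally spaced division points, and its exactness guarantee is asymptotic. In this work, we determine how fast such a method can converge. We construct a network with four neurons whose gap after $r$ rounds is $\Omega(1/(Q\sqrt{r\log r}))$, even if each round adds every cut from every direction and every translate of the grid. We then show that these cuts attain the same rate on every instance with a unique maximizer, and come within a factor $\log\log r$ of it on all other instances. In contrast, two adaptively placed division points give geometric convergence.

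**Index Terms**—neural networks, robustness, semidefinite programming, disjunctive programming, convergence rates, lower bounds

## I. Introduction

Convex relaxations certify the robustness of neural networks efficiently, but they leave a gap. This is known for single-neuron relaxations [1], multi-neuron relaxations [2], and the SDP relaxation of [3], whose tightness is studied in [4]. Ma and Sojoudi [5] reduce the SDP gap with the disjunctive cuts of Saxena, Bonami and Lee [6]. They divide the range of a linear function at $Q$ points, replace a parabola by its secant on each piece, and add inequalities that hold on all pieces. They choose equal pieces, which minimize the area between the parabola and its secants. Their exactness statement lets both $Q$ and the number of iterations tend to infinity.

This leaves open how much accuracy iteration can buy at a given $Q$. Iteration upper bounds are known for a different scheme, successive convex relaxation [7], and asymptotic convergence is known for closures of intersection cuts [8]. The error of a single partition is studied in [9], and for SDP verification in [10], where a uniform grid is again found to be optimal. We know of no published rate, or lower bound on the rate, for iterated secant cuts.

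This paper makes three contributions:

- A fixed network on which every method based on equal partitions has gap $\Omega(1/(Q\sqrt{r\log r}))$ after $r$ rounds. As a consequence, $Qr$ must be exponential in the depth for some networks of width four and constant margin.
- A matching upper bound, including the logarithm, for every instance with a unique maximizer. Without uniqueness, we lose a factor $\log\log r$.
- An analysis of other placements. Two free division points give geometric convergence on every network. One free point, as in [6], does not give geometric convergence for general quadratic programs.

### A. Notations

A *point* is a pair $\chi=(\tilde x,\tilde X)$ with $\tilde X\succeq\tilde x\tilde x^\top$. For an affine function $g$ with linear part $\phi$, write
$$\bar g=\bar g(\chi)=g(\tilde x),\qquad \operatorname{Var}_\chi(g)=\phi^\top(\tilde X-\tilde x\tilde x^\top)\phi ,$$
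and let $\operatorname{Cov}_\chi$ be the associated bilinear form. Finite convex combinations are written as expectations, $\chi=\mathbb E\chi'$. The notation $\mathbb E[Y;A]$ means $\mathbb E[Y\mathbf 1_A]$. A time subscript on $\mathbb E$, $\mathbb P$ or $\operatorname{Var}$ means conditioning on the history up to that time.

## II. Problem Statement

Consider a feedforward ReLU network $f$ with $N$ neurons, an input box $\mathcal X$, and the problem $f^*=\max_{x\in\mathcal X}c^\top f(x)$. Let $P(x)$ stack the input $x$ and all activations. Neuron $j$ has preactivation $a_j$ and output $y_j$, and we put $w_j=y_j-a_j$. These quantities and the objective are affine functions of the stacked vector. The value of the objective at a point is denoted by $\bar c$.

### A. SDP Relaxation

The relaxation of [3], [5] is the compact convex set $\mathcal N_0$ of points satisfying
$$\bar y_j\ge0,\quad \bar w_j\ge0,\quad \operatorname{Cov}_\chi(y_j,w_j)=-\bar y_j\bar w_j,\quad \operatorname{Var}_\chi(v)\le(\bar v-l_v)(u_v-\bar v).\tag{1}$$
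The last constraint is imposed on each input coordinate $v$, with the bounds of $\mathcal X$. It may also be imposed on any neuron, with any valid bounds.

We use three elementary facts. First, if $\chi=\mathbb E\chi'$, then
$$\operatorname{Var}_\chi(g)=\mathbb E\operatorname{Var}_{\chi'}(g)+\mathbb E\big(\bar g(\chi')-\bar g(\chi)\big)^2.\tag{2}$$
Second, with $\mu_j=\min(\bar y_j,\bar w_j)$, every point of $\mathcal N_0$ satisfies
$$\operatorname{Var}_\chi(a_j)=\operatorname{Var}_\chi(y_j+w_j)+4\bar y_j\bar w_j\ge4\bar y_j\bar w_j\ge4\mu_j^2.\tag{3}$$
Third, $\mu_j=\bar y_j-\operatorname{ReLU}(\bar a_j)$, and the input part $\bar x$ of $\tilde x$ lies in $\mathcal X$. Induction over the layers therefore gives constants $L,\Lambda>0$ such that, on $\mathcal N_0$,
$$\|\tilde x-P(\bar x)\|_1\le L\sum_j\mu_j,\qquad \bar c\le c^\top f(\bar x)+\Lambda\sum_j\mu_j.\tag{4}$$

### B. Rounds of Secant Cuts

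Let $\mathcal N$ be a compact convex set of points, and let $[l,u]$ be the range of $\bar g$ on $\mathcal N$. A *partition* is a finite sequence of consecutive cells $[\xi_q,\xi_{q+1}]$ covering $[l,u]$. The secant inequality of a cell defines the convex set
$$\Gamma_q=\{\chi:\operatorname{Var}_\chi(g)\le(\bar g-\xi_q)(\xi_{q+1}-\bar g)\}.\tag{5}$$
Adding all cuts from this disjunction leaves the set
$$\operatorname{conv}\bigcup_q(\mathcal N\cap\Gamma_q).\tag{6}$$

Fix $Q\ge1$. Call a partition *admissible* if each cell has length at least $(u-l)/(Q+1)$. Define $\mathcal N_{r+1}$ as the intersection of the sets (6), with $\mathcal N=\mathcal N_r$, over all $g$ and all admissible partitions. These sets are nested, compact and convex, and they contain every true point $(P(x),P(x)P(x)^\top)$. The quantity of interest is
$$\operatorname{gap}_r=\max_{\mathcal N_r}\bar c-f^*.$$

Dividing any interval that contains $[l,u]$ into $Q+1$ equal cells is admissible. Hence, by induction, the feasible set after $r$ iterations of [5, Algorithm 1] contains $\mathcal N_r$. This remains true if the algorithm is improved in any of the following ways:

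- It uses arbitrary directions and arbitrarily many cuts per iteration.
- It recomputes $l$ and $u$, or translates the grid.
- It includes the semidefinite constraint and all earlier cuts in cut generation.

## III. Deficiency of Equal Partitions

### A. Surviving One Round

As in rank lower bounds for integer programming [11], [12], we show that a point survives a round if suitable neighbors survived the previous one.

**Lemma 1.** *Consider a partition whose cells have length at least $h$. Let $\chi=\frac12(\chi^++\chi^-)$, where $\chi^\pm\in\mathcal N$ and $\bar g(\chi^\pm)=\bar g(\chi)\pm d$ with $d\ge0$. If $8\operatorname{Var}_\chi(g)\le hd$, then $\chi$ belongs to (6).*

*Proof.* If $\operatorname{Var}_\chi(g)=0$, then $\chi$ lies in some $\Gamma_q$. Otherwise $d>0$, and (2) gives $d^2\le hd/8$, so $d\le h/8$. Also by (2), the variance of $g$ is at most $hd/4$ at each of the three points.

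By (5), any of these points lies in some $\Gamma_q$ if its mean is at distance at least $d/2$ from every $\xi_q$. If this holds for $\chi$, we are done. If not, some $\xi_q$ is within $d/2$ of $\bar g(\chi)$. The means of $\chi^\pm$ are then at distance between $d/2$ and $3d/2$ from $\xi_q$, and at least $h-3d/2\ge d/2$ from the other division points. Thus both $\chi^\pm$ lie in the union in (6). ∎

### B. A Martingale Construction

We now build a tree of neighbors that serves all directions at once. A random walk $s_t$ carries a height $z_t$ that must stay below a parabola, with clearance $R_t$. The height moves along a line of slope $-2\theta_t$ and also takes a small independent step. The slope is changed only when necessary.

Fix $r\ge2$ and set
$$m=\lceil400\sqrt{r\ln r}\,\rceil,\qquad \varepsilon=1/m,\qquad k=\lceil7\ln m\rceil,\qquad \delta=200k\varepsilon^2 .$$
Since $3\le k\le8\ln m$ and $\ln m\le9.7\ln r$, we have
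$$r(\delta+3\varepsilon^2)\le\tfrac18,\qquad \sqrt\delta\ge20\varepsilon,\qquad 4(0.6)^k\le\varepsilon^3.\tag{7}$$
Start from $s_0=\theta_0=0$, $z_0=\frac12$ and $R_0=\frac14$. Define
$$U(\alpha,R)=\sqrt R\,(\alpha^2/R)^k,\qquad \alpha_t=s_t-\theta_t,\qquad U_t=U(\alpha_t,R_t),\qquad \pi_t=U_t+\varepsilon .$$
Once $|s_t|=1$, all variables are frozen. Otherwise, for $t<r$, draw independent uniform signs $\eta_t,\eta_t'$ and put
$$\begin{aligned}
s_{t+1}&=s_t+\varepsilon\eta_t,\\
z_{t+1}&=z_t-2\theta_t\varepsilon\eta_t+\varepsilon\pi_t\eta_t',\\
R_{t+1}&=R_t+\delta-2\alpha_t\varepsilon\eta_t-\varepsilon\pi_t\eta_t'.
\end{aligned}\tag{8}$$
Let $\theta_{t+1}$ be the number nearest to $\theta_t$ with $|s_{t+1}-\theta_{t+1}|\le\sqrt{R_{t+1}}$.

**Lemma 2.** *The process is well defined, and $|\theta_t|\le1$, $\pi_t\le3$ and $-15\le z_t\le\frac78-s_t^2$. Moreover, for $t\le i\le r$,*
$$\mathbb E_tU_i\le\pi_t,\qquad \mathbb E_t|\theta_i-\theta_t|\le\pi_t.\tag{9}$$

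*Proof.* By construction $\alpha_t^2\le R_t$, so $U_t\le|\alpha_t|$. The variable $\theta$ only moves toward $s\in[-1,1]$ and never passes it. Hence $|\theta_t|\le1$, $|\alpha_t|\le2$ and $\pi_t\le3$.

We claim that $R_t\ge4\delta$, which holds at $t=0$. If it holds at time $t$, then $\varepsilon\le\sqrt{R_t}/40$ and $\pi_t\le2\sqrt{R_t}$. An unfrozen step therefore satisfies
$$|R_{t+1}-R_t-\delta|\le4\varepsilon\sqrt{R_t}.\tag{10}$$
Since $R-4\varepsilon\sqrt R$ increases on $[4\delta,\infty)$, we obtain $R_{t+1}\ge5\delta-8\varepsilon\sqrt\delta\ge4\delta$.

By (8), one step increases $R_t+\alpha_t^2$ by at most $\delta+\varepsilon^2+\varepsilon\pi_t\le1$. If $R_t+\alpha_t^2\ge12$, then $\alpha_t^2/R_t\le\frac12$ and $U_t\le2^{3/2-k}\le\varepsilon$, so the increase is at most $\delta+3\varepsilon^2$. Thus $R_t\le14$ by (7). The sum $z_t+s_t^2+R_t$ increases by exactly $\delta+\varepsilon^2$ in each unfrozen step, so it stays in $[\frac34,\frac78]$. The bounds on $z_t$ follow.

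For (9), consider an unfrozen step and write $\alpha=\alpha_t$, $R=R_t$ and $\hat U=U(\alpha+\varepsilon\eta_t,R_{t+1})$. If $\alpha^2<R/2$, then (10) gives
$$\frac{(\alpha+\varepsilon\eta_t)^2}{R_{t+1}}\le\frac{(1/\sqrt2+1/40)^2}{0.9}\le0.6,$$
so $\hat U\le\varepsilon^3$ by (7).

If $\alpha^2\ge R/2$, put $A=\varepsilon\eta_t/\alpha$ and $B=(R_{t+1}-R-\delta)/R$. Both have conditional mean zero, with $|A|\le\sqrt2\,\varepsilon/\sqrt R$ and $|B|\le4\varepsilon/\sqrt R\le0.1$. Using $\ln(1+x)\ge x-x^2$ for $x\ge-\frac12$, together with $\delta/R\le\frac14$, we get
$$\ln\frac{R_{t+1}}R\ge B+\frac{\delta/2-32\varepsilon^2}{R}\ge B+\frac{68k\varepsilon^2}R .$$
Therefore
$$\ln(\hat U/U_t)\le2kA-(k-\tfrac12)B-34k^2\varepsilon^2/R .$$
The random part has mean zero and absolute value at most $7k\varepsilon/\sqrt R$. By Hoeffding's lemma, its exponential has mean at most $\exp(24.5k^2\varepsilon^2/R)$. Hence $\mathbb E_t\hat U\le U_t$.

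If $\theta$ does not move, then $U_{t+1}=\hat U$. If it moves, then $U_{t+1}=\sqrt{R_{t+1}}$ and $U_{t+1}+|\theta_{t+1}-\theta_t|=|\alpha+\varepsilon\eta_t|\le\hat U$. In all cases,
$$\mathbb E_t\big[U_{t+1}+|\theta_{t+1}-\theta_t|\big]\le U_t+\varepsilon^3 .$$
Summing over the steps and using $r\varepsilon^3\le\varepsilon$ proves (9). ∎

After time $r$, draw a sign $S$ with conditional mean $s_r$, and put $Z=z_r-2\theta_r(S-s_r)$. Then $\mathbb E_tS=s_t$, $\mathbb E_tZ=z_t$ and $|Z|\le19$.

**Lemma 3.** *Let $G=\lambda S+\nu Z$ with $|\lambda|+|\nu|\le M$, and fix a history up to time $t<r$. For one of the signs $\eta_t,\eta_t'$, revealing that sign alone changes the conditional mean of $G$ by $\pm d$, where $\operatorname{Var}_t(G)\le36Md/\varepsilon$.*

*Proof.* If the process is frozen, then $\operatorname{Var}_t(G)=0$. Otherwise, expand $Z+2\theta_tS$ into orthogonal martingale increments. Using $(\theta_i-\theta_t)^2\le2|\theta_i-\theta_t|$, $\pi_i^2\le3\pi_i$ and (9), we obtain
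$$\begin{aligned}
\operatorname{Var}_t(Z+2\theta_tS)&\le\varepsilon^2\sum_{i=t}^{r-1}\mathbb E_t\big[4(\theta_i-\theta_t)^2+\pi_i^2\big]+4\,\mathbb E_t(\theta_r-\theta_t)^2\\
&\le(14r\varepsilon^2+8)\pi_t\le9\pi_t .
\end{aligned}$$
Write $G=\beta S+\nu(Z+2\theta_tS)$, where $\beta=\lambda-2\theta_t\nu$ and $|\beta|\le2M$. Then
$$\operatorname{Var}_t(G)\le2\beta^2+18\nu^2\pi_t\le18M(|\beta|+|\nu|\pi_t).$$
By (8), the conditional mean of $G$ changes by $\varepsilon\beta\eta_t+\varepsilon\nu\pi_t\eta_t'$. Choose the sign whose coefficient is larger in absolute value. ∎

### C. A Network with Four Neurons

Take $\mathcal X=[-1,1]^2$, $c=(9,-10,-10,-1)$ and
$$f(x)=(y_1,y_2,y_3,y_4)=\operatorname{ReLU}(x_1+x_2,\ x_1,\ x_2,\ -x_1-x_2).\tag{11}$$
The objective equals $9(y_1-y_2-y_3)-(y_2+y_3+y_4)$. Since ReLU is subadditive, $f^*=0$, and the origin is the only maximizer. We can now state the main result.

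**Theorem 1.** *For the instance (11), all $Q\ge1$ and all $r\ge2$,*
$$\operatorname{gap}_r\ge\frac{10^{-6}}{(Q+1)\sqrt{r\ln r}} .$$

*Proof.* Let $\sigma=\varepsilon/(1000(Q+1))$, so that $\sigma\le10^{-5}$. Define a random stacked vector
$$V=2\sigma(1+S)\,P(1,0)+2\sigma(1-S)\,P(0,-1)-\sigma Z\,P(1,-1).\tag{12}$$
Its coordinates are
$$y_1=2\sigma(1+S),\quad y_4=2\sigma(1-S),\quad y_3=0,\quad x_1=y_2=y_1-\sigma Z,\quad x_2=\sigma Z-y_4 .$$
Put $\chi_t=(\mathbb E_tV,\mathbb E_tVV^\top)$. We prove by backward induction that $\chi_t\in\mathcal N_{r-t}$ for every history.

Consider $t=r$. We have $w_1=y_4$, $w_2=0$, $w_3=y_4-\sigma Z$ and $w_4=y_1$. Thus $y_jw_j=0$ identically for each $j$, which gives the equalities in (1). The variables $y_1,y_4$ are nonnegative. By Lemma 2, the means of $y_2$ and $w_3$ are
$$\sigma\big(2(1\pm s_r)-z_r\big)\ge\sigma\big((1\pm s_r)^2+\tfrac18\big)\ge\sigma/8 .$$
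All coordinates have absolute value at most $23\sigma$, and all except $y_2$ stay within their true ranges. These coordinates therefore satisfy the bound constraints. For $y_2$, valid bounds have $l\le0$ and $u\ge1$, so
$$\mathbb E_r[(y_2-l)(u-y_2)]\ge\sigma/8-(23\sigma)^2\ge0 .$$
Hence $\chi_r\in\mathcal N_0$.

Now suppose that every possible $\chi_{t+1}$ lies in $\mathcal N=\mathcal N_{r-t-1}$. Fix $g$, and let $[l,u]$ be its range on $\mathcal N$. The set $\mathcal N$ contains all true points, and $P(0,0)=0$. By (12), $g(V)$ is therefore a constant plus $\lambda S+\nu Z$, with $|\lambda|+|\nu|\le3\sigma(u-l)$.

Revealing the sign given by Lemma 3 writes $\chi_t=\frac12(\chi^++\chi^-)$. Here $\chi^\pm\in\mathcal N$ by convexity, and
$$8\operatorname{Var}_{\chi_t}(g)\le\frac{864\,\sigma(u-l)}{\varepsilon}\,d\le\frac{u-l}{Q+1}\,d .$$
Lemma 1 applies to every admissible partition, so $\chi_t\in\mathcal N_{r-t}$.

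Finally, the objective at $V$ is $10\sigma Z-4\sigma$, which has mean $\sigma$. Thus $\operatorname{gap}_r\ge\sigma$, and $m\le401\sqrt{r\ln r}$ gives the stated bound. ∎

Depth turns this slow rate into an obstruction at constant margin.

**Corollary 1.** *For every $K$, there is a $K$-layer network of width four, with weights in $\{0,\pm1,2\}$ and with $f^*=0$ for the same $c$, such that certifying $c^\top f\le1$ in $r\ge2$ rounds requires*
$$(Q+1)\sqrt{r\ln r}\ge10^{-6}\,2^{K-1}.$$

*Proof.* Append $K-1$ layers $y\mapsto\operatorname{ReLU}(2y)$ to (11), and define $V$ by (12) with the new map $P$. Each new coordinate is twice its predecessor, so its $w$ vanishes and (1) holds by scaling. The induction is unchanged, and the objective is multiplied by $2^{K-1}$. ∎

## IV. Sequential Attainment of the Rate

We now show that Theorem 1 has the right order. A variance argument gives the rate $1/(Q\sqrt r)$, and a large deviation argument supplies the logarithm.

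### A. Repeated Splitting

Call $h>0$ a *spacing* for $g$ if $(Q+1)h$ is at least the length of the range of $\bar g$ on $\mathcal N_0$. Every grid $\xi+h\mathbb Z$ then gives an admissible partition in every round. By (5), each $\chi\in\mathcal N_{t+1}$ can be written as $\mathbb E\chi'$, with $\chi'\in\mathcal N_t$ and
$$\operatorname{Var}_{\chi'}(g)\le\min\{h\,|\bar g(\chi')-\xi|,\ h^2/4\}.\tag{13}$$
*Splitting along $g$* means doing this with $\xi=\bar g(\chi)$. Starting in $\mathcal N_{t+n}$, repeated splitting gives a martingale $\chi_0,\dots,\chi_n$ in $\mathcal N_t$.

**Lemma 4.** *This martingale satisfies $\mathbb E_i\operatorname{Var}_{\chi_{i+j}}(g)\le2h^2/j$ for $1\le j\le n-i$.*

*Proof.* Denote the left side by $e_j$. By (2), (13) and Jensen's inequality, $e_1\le h^2/4$ and $e_j\ge e_{j+1}+e_{j+1}^2/h^2$. If $e_{j+1}>2h^2/(j+1)$, this forces $e_j>2h^2/j$. The claim follows by induction. ∎

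### B. Resolving One Neuron

**Lemma 5.** *There is an absolute constant $T_0$ with the following property. Fix a neuron $(a,y,w)$, a number $\kappa\in[0,1]$, and an affine function $g$ such that*
$$\bar g\le\min(\bar y,\bar w)-\kappa|\bar a|\quad\text{on }\mathcal N_t .$$
*Let $h$ be a spacing for both $a$ and $g$. Let $T\ge T_0$ be an integer, and put $\ell=\min\{1/\kappa,\ln\ln T\}$, where $1/0=\infty$. Then*
$$\bar g\le\frac{20h\ell}{\sqrt{T\ln T}}\quad\text{on }\mathcal N_{t+4T}.$$

*Proof.* In this proof, $\varepsilon$ and $k$ take new values. Set
$$D=\frac{\ln T}{96\ell^2},\qquad \varepsilon=\frac1{\sqrt{DT}},\qquad \gamma=h\varepsilon,\qquad k=12\ell D .$$
For large $T$, we have $\ell,D\ge1$, both $D$ and $k$ are $T^{o(1)}$, and $e^{k\ell}=T^{1/8}$. All asymptotic estimates below are uniform in the other data.

Let $u_i$ be the maximum of $\bar g$ on $\mathcal N_{t+i}$. Since $2\sqrt{96}<20$, it suffices to derive a contradiction from $u_{4T}\ge2\gamma$.

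*Step 1: a point at which $g$ has very small variance.* Splitting $T$ times along $a$ and using (3) and Lemma 4 gives $u_T\le h/\sqrt T$. Hence $u_i-u_{i+1}\le hT^{-3/2}$ for some $i\in[3T,4T)$. Apply (13) with $\xi=u_i$ to a maximizer over $\mathcal N_{t+i+1}$. One of the resulting points has $\bar g\in[u_{i+1},u_i]$. This point $\chi\in\mathcal N_{t+3T}$ satisfies
$$\bar g(\chi)\ge2\gamma,\qquad \operatorname{Var}_\chi(g)\le h^2T^{-3/2}.$$

Split $\chi$ along $a$ for $3T$ steps. Call a point *low* if $\bar g<\gamma$, and let $F$ be the event that a low point occurs. By (2) and Kolmogorov's maximal inequality, $\mathbb P(F)\le D/\sqrt T$. After $T$ steps, the expected variance of $a$ is at most $2h^2/T=2D\gamma^2$. By Markov's inequality, some history of length $T$ has
$$\operatorname{Var}(a)\le6D\gamma^2,\qquad \mathbb P_T(F)\le p:=3D/\sqrt T<1 .$$
Condition on this history and relabel the remaining points as $\chi_0,\dots,\chi_{2T}$. Since $p<1$, the point $\chi_0$ is not low.

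*Step 2: escape is very unlikely.* Put $b_i=\bar a(\chi_i)/\gamma$ and $v(b)=(1+|b|)(1+\kappa|b|)$. A point that is not low has $\min(\bar y,\bar w)\ge\gamma+\kappa|\bar a|$ and $\max(\bar y,\bar w)\ge\gamma+|\bar a|$. By (3),
$$\operatorname{Var}_{\chi_i}(a)\ge4\gamma^2v(b_i)\quad\text{if }\chi_i\text{ is not low}.\tag{14}$$
In particular, $1+|b_0|\le1.5D$. Every stopping time $J\le2T$ has $\mathbb E(b_J-b_0)^2\le6D$ by (2). The Cauchy–Schwarz inequality then gives
$$\mathbb E[1+|b_J|;F]\le4D\sqrt p.\tag{15}$$

Now let $J$ be the first time $i$ at which $\chi_i$ is low, or $|b_i|\ge D$, or $i=T$. Let $A$ be the *escape* event that one of the first two conditions holds at time $J$. By (14) and Lemma 4, $\mathbb E_J[|b_{2T}|;F^c]\le D/2$. Since $b_i$ is a martingale,
$$|b_J|\le D/2+\mathbb E_J[|b_{2T}|;F].$$
When $|b_J|\ge D$, this implies $1+|b_J|\le4\,\mathbb E_J[|b_{2T}|;F]$. The rest of $A$ is contained in $F$. Applying (15) at times $J$ and $2T$ yields
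$$\mathbb E[1+|b_J|;A]\le20D\sqrt p=T^{-1/4+o(1)}.\tag{16}$$

*Step 3: escape cannot be that unlikely.* For $|b|\le2D$, define
$$\Psi(b)=\exp\Big(k\int_0^{|b|}\frac{dx}{v(x)}\Big),$$
and continue $\Psi$ along its tangents outside this interval. The integral is at most $\min\{1/\kappa,\ln(1+2D)\}\le\ell$. Hence $1\le\Psi\le T^{1/8}$ on $[-2D,2D]$, and $\Psi(b)\le kT^{1/8}(1+|b|)$ everywhere. For $0<|b|<2D$, we have $|v'|\le6D\le k/2$, so
$$\Psi''=\frac{k(k-|v'|)}{v^2}\Psi\ge\frac{k^2}{2v^2}\Psi .$$
The derivative jumps upward at zero, so $\Psi$ is convex.

Fix $i<J$, and let $I$ be the interval with center $b_i$ and radius $2\varepsilon v(b_i)$. Its length is at most $T^{-1/2+o(1)}$, so it lies in $(-2D,2D)$. There, $\ln v$ is $2$-Lipschitz and $\ln\Psi$ is $k$-Lipschitz. Thus $v$ and $\Psi$ vary on $I$ by factors $1+o(1)$.

If $\chi_{i+1}$ is not low, then (13) and (14) give $|b_{i+1}-b_i|\ge4\varepsilon v(b_{i+1})$, so $b_{i+1}\notin I$. At the endpoints of $I$, the function $\Psi$ exceeds a supporting line at $b_i$ by at least $(1-o(1))k^2\varepsilon^2\Psi(b_i)$. By convexity, the same holds outside $I$. With $\rho=k^2\varepsilon^2/2$, it follows that
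$$\mathbb E_i\Psi(b_{i+1})\ge(1+\rho)\Psi(b_i)-\rho T^{1/8}\,\mathbb P_i(\chi_{i+1}\text{ is low}).$$
The events $\{i<J,\ \chi_{i+1}\text{ is low}\}$ are disjoint subsets of $F$. Dividing by $(1+\rho)^{i+1}$ and summing gives
$$\mathbb E\big[(1+\rho)^{-J}\Psi(b_J)\big]\ge1-\rho T^{1/8}p=1-o(1).$$
Outside $A$, we have $J=T$ and $|b_J|<D$. Since $\rho T/2=3k\ell$, the integrand there is at most $e^{-\rho T/2}T^{1/8}=T^{-1/4}$. Therefore $\mathbb E[\Psi(b_J);A]\ge\frac12$, and
$$\mathbb E[1+|b_J|;A]\ge\frac{T^{-1/8}}{2k}=T^{-1/8-o(1)} .$$
This contradicts (16) for large $T$. ∎

### C. Resolving the Whole Network

We treat the neurons one after another, in the spirit of the sequential convexification of Balas [13].

**Theorem 2.** *For every instance $(f,\mathcal X,c)$, there are constants $C$ and $r_0$ such that, for all $Q\ge1$ and $r\ge r_0$,*
$$\operatorname{gap}_r\le\frac{C\ln\ln r}{(Q+1)\sqrt{r\ln r}} .$$
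*If $c^\top f$ has a unique maximizer on $\mathcal X$, the factor $\ln\ln r$ can be omitted. In particular, the gap of (11) is $\Theta(1/(Q\sqrt{r\log r}))$ as $r\to\infty$, uniformly in $Q$.*

*Proof.* We first show that, after enlarging $\Lambda$ if necessary,
$$\bar c-f^*\le\Lambda\sum_jG_j\quad\text{on }\mathcal N_0,\qquad G_j=\mu_j-\kappa|\bar a_j-a_j^*|.\tag{17}$$
In general, take $\kappa=0$ and $a_j^*=0$, and use (4).

If the maximizer $x^*$ is unique, let $a_j^*$ be its preactivations. Since $c^\top f$ is continuous and piecewise linear on a box, $c^\top f(x)\le f^*-\kappa_0\|x-x^*\|_1$ for some $\kappa_0>0$. By (4), $\sum_j|\bar a_j-a_j^*|$ is at most a constant times $\|\bar x-x^*\|_1+\sum_j\mu_j$. These estimates give (17) with a constant $\kappa\in(0,1]$.

Next, suppose that $\bar g\le G_j$ on $\mathcal N_t$, and that $h=H/(Q+1)$ is a spacing for $g$ and $a_j$, with $H$ a constant. We claim that, for $T\ge T_0$ and a constant $C'$,
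$$\bar g\le\Delta:=\frac{C'\min\{1/\kappa,\ln\ln T\}}{(Q+1)\sqrt{T\ln T}}\quad\text{on }\mathcal N_{t+4T}.\tag{18}$$
If $a_j^*=0$, this is Lemma 5. Otherwise $\kappa>0$, and wherever $G_j>0$ we have $\max(\bar y_j,\bar w_j)=\mu_j+|\bar a_j|\ge\kappa|a_j^*|$. Hence $G_j\le\operatorname{Var}(a_j)/(4\kappa|a_j^*|)$ by (3). Lemma 4 gives $\bar g\le h^2/(2T\kappa|a_j^*|)$ on $\mathcal N_{t+T}$, which implies (18).

Finally, we prove by induction on $j$ that
$$\frac{\bar c-f^*}{\Lambda}\le j\Delta+\sum_{i>j}G_i\quad\text{on }\mathcal N_{4jT}.$$
The case $j=0$ is (17). For $j\ge1$, write $\sum_{i>j}G_i$ as the minimum of finitely many affine functions $\bar g'$. For each of them, the induction hypothesis gives
$$\frac{\bar c-f^*}{\Lambda}-(j-1)\Delta-\bar g'\le G_j\quad\text{on }\mathcal N_{4(j-1)T}.$$
Applying (18) to the left side completes the step. The linear parts that occur form a finite list independent of $Q$ and $T$, so one constant $H$ serves throughout. Taking $j=N$ and $T=\lfloor r/(4N)\rfloor$ gives $\operatorname{gap}_r\le\Lambda N\Delta$. ∎

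## V. Other Placements of the Division Points

### A. Two Free Points

Equal spacing is optimal for the area criterion of [5, Proposition 2]. For fixed $Q$, however, Theorem 1 shows that it needs $\Omega(\Delta^{-2}/\log(1/\Delta))$ rounds to reach gap $\Delta$. A short cell around the current value reduces this to $O(\log(1/\Delta))$. The idea of such a cell comes from adaptive partitioning [14].

**Proposition 1.** *Suppose that the admissible partitions are replaced by all partitions with three cells. Then every instance has a constant $C$ such that $\operatorname{gap}_r\le Ce^{-\lfloor r/N\rfloor/72}$.*

*Proof.* Given a point with $\operatorname{Var}(a_j)=s^2>0$, decompose it using the division points $\bar a_j\pm s/2$. In the middle cell, the variance is at most $s^2/4$. In the outer cells, the mean has moved by at least $s/2$. If the outer cells have total weight $p$, then (2) and the Cauchy–Schwarz inequality give
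$$\mathbb E\sqrt{\operatorname{Var}_{\chi'}(a_j)}\le s\min\Big\{\tfrac12+\sqrt p,\ \sqrt{1-p/4}\Big\}\le s\sqrt{35/36}\le se^{-1/72}.$$
The middle step follows by separating the cases $p\le\frac19$ and $p>\frac19$. By (2), further decompositions never increase this expectation. Assign $\lfloor r/N\rfloor$ rounds to each neuron, and apply (3) and (4) to the final points. ∎

### B. Deficiency of One Free Point

The original disjunction of [6] has two cells and a freely chosen division point. The construction of Section III also limits this method on general quadratic programs. Consider
$$\begin{aligned}
\max\ \ &\zeta-2(y^2+w^2+\zeta^2)\\
\text{s.t.}\ \ &(y,w,\zeta)\in[-1,1]^3,\quad yw=0,\\
&v(v+1)\ge0\ \text{ for } v\in\{y,\ w,\ y-\zeta,\ w-\zeta\}.
\end{aligned}\tag{19}$$
If all four values of $v$ are nonnegative, then $\zeta\le0$. Otherwise one of them is at most $-1$, so $y^2+w^2+\zeta^2\ge\frac12$. Hence the optimal value is $0$, attained at the origin.

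**Proposition 2.** *Start from the SDP relaxation of (19) with all McCormick inequalities. After $r\ge2$ rounds with all directions and all two-cell partitions, the gap is at least $10^{-7}/\sqrt{r\ln r}$.*

*Proof.* Repeat the induction of Theorem 1 with $\sigma=\varepsilon/3000$ and $V=(2\sigma(1+S),\,2\sigma(1-S),\,\sigma Z)$. This vector lies in the box and satisfies $yw=0$. Each $v$ in (19) has nonnegative conditional mean, so $\chi_r$ is feasible for the relaxation.

Normalize a direction by $\|\phi\|_\infty=1$. The six signed unit vectors are feasible for (19), so $[l,u]\supseteq[-1,1]$. If the division point lies in $[-\frac12,\frac12]$, both cells have length at least $\frac12$, and Lemmas 1 and 3 apply with $M=5\sigma$. Otherwise one cell contains all values of $\phi^\top V$, and $\chi_t$ satisfies its secant inequality.

Thus $\chi_0$ survives $r$ rounds. Its objective value is at least $\sigma/2-2(4^2+19^2)\sigma^2\ge\sigma/4$, which gives the claim. ∎

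## VI. Conclusion

This paper determines how far iteration can improve the SDP verification of a neural network when the secant cuts come from equally spaced points. Among instances with a unique maximizer, the worst-case rate is $\Theta(1/(Q\sqrt{r\log r}))$, and a network with four neurons attains it. No rule for choosing directions or cuts improves this rate, whereas adaptive placement of two division points makes it geometric.

The results have three limits. Theorem 2 counts rounds of the full closure with translated grids, so it does not assert that Algorithm 1 of [5] attains the rate. We do not know whether the factor $\log\log r$ is needed when the maximizer is not unique. Finally, Theorem 1 starts from the relaxation (1), and does not cover relaxations that also multiply the linear constraints of different neurons.
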